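# Lower bounds for conic approximation and semialgebraic branch-and-cut in nonconvex quadratic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper proves unconditional lower bounds on the number of subproblems generated by adaptive methods for quadratic optimization with linear complementarity constraints. The hard instances belong to a special case: concave quadratic programs over polytopes, with $n$ continuous variables and $m$ inequalities. A method may branch on any set defined by quadratic equations with $L$ auxiliary variables, may reuse cuts of this form, and may solve exactly any subproblem with at most $L$ constraints. For even $n\ge 6$, $L\ge n$ and $m\ge n^3$, we show that some instance with integer data of $L^{O(1)}\log m$ bits requires $\big(m/(L^{O(1)}\log^2m)\big)^{n/4}$ subproblems. For fixed $n$ and $L$ this is, up to logarithmic factors, the square root of the worst-case number of vertices. For branching on polynomial inequalities of fixed degree, we also obtain the bound $2^{\Omega(\nu)}$ for problems with $\nu$ complementarity pairs. It holds even if every subproblem is bounded by a moment relaxation whose order is a small constant times $\nu$. The proofs rest on two switching lemmas for grids in general position.

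**Keywords** Conic approximation · Branch-and-cut · Concave minimization · Linear complementarity constraints · Lower bounds

**Mathematics Subject Classification** 90C26 · 90C33 · 90C60

## 1 Introduction

Most global methods for nonconvex quadratic optimization divide the feasible domain into pieces and bound the objective on each piece by a convex relaxation. We ask how many pieces are unavoidable for the problem

$$\min\ \varphi(x)\quad\text{s.t.}\quad x\in F_{\rm LCP}=\{x\in\mathbb R^\nu\mid x\ge0,\ Ax+b\ge0,\ x^T(Ax+b)=0\},\tag{QLCP}$$

where $\varphi$ is a quadratic function, not necessarily convex. It contains the problem

$$V_{\rm QP}=\min\ \varphi(x)\quad\text{s.t.}\quad x\in P=\{x\in\mathbb R^n\mid Gx+g\ge0\},\tag{QP}$$

where $P$ is a nonempty polytope described by $m$ inequalities, among them $x\ge0$.

We write $[N]=\{1,\dots,N\}$, and logarithms are to base 2. A *partial assignment* $\rho$ is a map defined on a subset of $[d]$, and $|\rho|$ is the size of its domain. We write $\sigma\supseteq\rho$ if $\sigma$ extends $\rho$. The *subcube* of $\rho$ is the set of its extensions to all of $[d]$, and $1_\rho$ is the indicator function of this set.

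Zhou, Fang and Xing [22] approach (QLCP) through the cone

$$D_F^*=\operatorname{cl\,cone}\left\{\begin{bmatrix}1\\x\end{bmatrix}\begin{bmatrix}1\\x\end{bmatrix}^T\ \middle|\ x\in F\right\}.$$

They cover $F_{\rm LCP}$ by ellipsoids, replace $D^*_{F_{\rm LCP}}$ by a sum of computable cones, and refine the cover adaptively. Their experiments favor tight bounds and few iterations, but their worst-case iteration count is exponential. One could use other shapes, stronger cones, a pool of cuts or a better refinement rule. The question is whether any such choice escapes enumeration.

Complexity theory gives conditional answers. For example, Knauer et al. [15] showed that Euclidean norm maximization over a polytope is W[1]-hard with respect to the dimension. Unconditional results concern narrower models. Grigoriev [11] and Schoenebeck [20] bounded the power of a single moment relaxation. Lee et al. [17] and Kothari and Lin [16] treated semidefinite relaxations whose feasible set does not depend on the objective. For integer programs, lower bounds for branching on general linear disjunctions with linear programming bounds were proved in [5, 7, 9]. Sheshadri [21] recently handled the reuse of semidefinite Lovász–Schrijver cuts, where the inequalities that get multiplied are linear. Nonlinear inequalities and more general small formulas over Boolean variables were treated by Beame et al. [2] and de Rezende et al. [6], for proofs that use each derived statement only once.

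In this paper we allow nonlinear regions, reuse of cuts and exact subproblem solvers at the same time, for problems in continuous variables. The only restriction is that a single region, and a single subproblem, has complexity at most $L$. Our main result, Theorem 2, gives concave instances of (QP) that require

$$\left(\frac{m}{L^{O(1)}\log^2m}\right)^{n/4}$$

subproblems, for even $n\ge6$, $L\ge n$ and $m\ge n^3$. Some restriction on $L$ is necessary, since for $L>m$ the whole problem is one subproblem. In fixed dimension $O(m^{n/2+\epsilon})$ subproblems always suffice with constant $L$, so the exponent is determined within a factor of two.

Our second result, Theorem 3, concerns polynomial branching of fixed degree. It applies already when $m=O(n)$, and it allows moment relaxations of order proportional to $n$. It gives the bound $2^{\Omega(\nu)}$ for (QLCP). Neither result covers purely binary problems, so they complement the Boolean results above and do not contain them.

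Several ingredients are borrowed. The instances are products of inscribed polygons with additional cuts, as in [15]. The use of nearly coincident points against a restricted algorithm is in the spirit of Erickson [8]. We also use Haken's bottleneck counting for the pigeonhole principle [12], Razborov's encoding proof [18] of Håstad's switching lemma [13], and the smaller-subtree argument of [3]. The new step is to place the polygon vertices in small clusters at generic positions, and to show that a region of low complexity can look inside very few clusters.

Section 2 defines the certificates produced by adaptive methods and gives an upper bound on their size. Section 3 constructs the instances and proves the two lower bounds. Section 4 gives examples of methods that are covered, and Sect. 5 concludes.

## 2 Conic approximation and lower bound certificates

A set $R\subseteq\mathbb R^n$ is a *region of complexity $L$* if

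$$R=\{x\mid h(x,\xi)=0\ \text{ for some }\xi\in\mathbb R^L\}$$

for a polynomial $h$ of degree at most four with arbitrary real coefficients. By summing squares, this includes every system of quadratic equations in $(x,\xi)$. A quadratic inequality $p(x)\ge0$ has complexity one, since it can be written as $p(x)=\xi^2$.

Fix a target value $\gamma$. A *branching tree* is a finite binary tree in which each inner node carries a region $R$, and its two outgoing edges carry the conditions $x\in R$ and $x\notin R$. The *conditions of a leaf* are the constraints of the problem, the inequality $\varphi(x)<\gamma$, and the conditions on the path to that leaf. An equation counts as two inequalities.

**Definition 1** An *$L$-certificate* for $\gamma$ is a branching tree whose regions have complexity $L$ and in which every leaf is *closed* in the following sense: some set of at most $L$ of its conditions has no common solution.

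Such a tree proves that the optimal value is at least $\gamma$. Its depth is unrestricted, and its regions may depend on the instance in any way. We do not charge for finding the tree or for checking its leaves. The next lemma shows that relaxations using many more than $L$ conditions also fit the definition.

**Lemma 1** *Let $x\mapsto Y(x)\in\mathbb R^p$ be any map, and let a relaxation consist of finitely many convex constraints on $Y$. Suppose that each of them is satisfied by $Y(x)$ whenever $x$ satisfies a certain set of at most $k$ conditions. If the relaxation is infeasible, then some set of at most $k(p+1)$ conditions has no common solution.*

*Proof* By Helly's theorem, some set of at most $p+1$ of the convex constraints is already infeasible. A common solution $x$ of the corresponding conditions would give a solution $Y(x)$ of these constraints. □

Helly's theorem for finite families does not require closed sets. Hence no strict feasibility or dual attainment is needed.

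For the second lower bound, suppose that every condition of a leaf has the form $p_i\ge0$ or $p_i>0$ with a polynomial $p_i$. The *moment system of order $r$* asks for a linear functional $\mathcal L$ on the polynomials of degree at most $r$. For every product $p$ of at most $r$ of the $p_i$ with $\deg p\le r$, it requires

$$\begin{aligned}&\mathcal L(p\psi^2)\ge0&&\text{whenever }\deg\psi\le r/2\text{ and }\deg(p\psi^2)\le r,\\&\mathcal L(p)>0&&\text{if all factors of $p$ come from strict inequalities.}\end{aligned}\tag{1}$$

Repeated factors and the empty product are allowed. For each $p$, the functionals satisfying (1) form a convex set.

**Definition 2** A *$(D,K,r)$-certificate* for $\gamma$ is a branching tree with regions $\{p\ge0\}$, $\deg p\le D$, such that at every leaf either some set of at most $K$ conditions has no common solution, or the moment system of order $r$ is infeasible.

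It is enough to prove lower bounds for problem (QP).

**Lemma 2** *Given (QP), consider (QLCP) in the variables $(x,x')\in\mathbb R^{n+m}$ with objective $\varphi(x)$ and*

$$A=\begin{bmatrix}0&-\mathbf 1\\G&0\end{bmatrix},\qquad b=\begin{bmatrix}0\\g\end{bmatrix},$$

*where $\mathbf 1$ is the $n\times m$ matrix of ones. Then $F_{\rm LCP}=P\times\{0\}$. Every certificate of either kind for this problem yields one for (QP) with the same parameters and the same number of leaves.*

*Proof* The first $n$ rows and $x'\ge0$ force $x'=0$, and then complementarity holds identically. Substitute $x'=0$ throughout the certificate. Each constraint becomes a constraint of (QP) or $0\ge0$. Complexities and degrees do not increase, and unsolvable sets of conditions remain unsolvable. A solution $\mathcal L$ of a substituted moment system would give the solution $p\mapsto\mathcal L(p(\cdot,0))$ of the original one. □

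For comparison, we record the upper bound that follows from Clarkson's sampling technique [4].

**Theorem 1** *For fixed $n\ge2$ and $\epsilon>0$ there is an $L$ such that every problem (QP) has an $L$-certificate for $\gamma=V_{\rm QP}$ with $O(m^{\lfloor n/2\rfloor+\epsilon})$ leaves.*

*Proof* Branch on the facets of a simplex containing $P$, and then on the simplex itself. The side branches are closed by Helly's theorem.

Consider a node with a condition $x\in\Delta$, where $\Delta$ is a simplex. Let $\mathcal G(\Delta)$ be the set of constraints violated somewhere on $\Delta$. If it is empty, then $x\in\Delta$ and $\varphi(x)<\gamma$ close the node.

Otherwise fix a large constant $k$. By the net theorem [14], there is a subset $\mathcal G'\subseteq\mathcal G(\Delta)$ of size $O(k\log k)$ such that every point satisfying $\mathcal G'$ violates at most $|\mathcal G(\Delta)|/k$ members of $\mathcal G(\Delta)$. The part of $\Delta$ satisfying $\mathcal G'$ has a triangulation into $O((k\log k)^{\lfloor n/2\rfloor})$ simplices $\Delta'$ [4]. Branch on these one after another. The remaining branch is closed by a bounded number of conditions.

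A constraint violated on $\Delta'$ is violated at one of its vertices, so $|\mathcal G(\Delta')|\le(n+1)|\mathcal G(\Delta)|/k$. For large $k$ the recursion has $O(m^{\lfloor n/2\rfloor+\epsilon})$ leaves. □

## 3 Lower bounds for solving problem (QLCP)

Both lower bounds use the same construction. Let $N\ge2$ and $\Sigma=\{0,\dots,q-1\}$ with $q\ge2$. Let $\Phi$ be a family of nonempty *forbidden* partial assignments with values in $\Sigma$, such that every $z\in\Sigma^d$ extends one of them. Choose positive integers $t_{ia}$, for $i\in[d]$ and $a\in[N]$, with

$$|t_{ia}-t_{ia'}|\ge q\qquad(a\ne a').\tag{2}$$

Put $T_i=\{t_{ia}+k\mid a\in[N],\ k\in\Sigma\}$. With $n=2d$ and $x=(u,v)$, consider

$$\begin{aligned}\min\quad&\varphi(u,v)=\sum_{i=1}^d(v_i-u_i^2)\\\text{s.t.}\quad&u,v\ge0,\qquad(u_i,v_i)\in\operatorname{conv}\{(\tau,\tau^2)\mid\tau\in T_i\}\quad(i\in[d]),\\&\sum_{i\in I}(v_i-2\tau_iu_i+\tau_i^2)\ge1,\qquad\text{where }\tau_i=t_{ia_i}+\pi_i.\end{aligned}\tag{3}$$

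The last constraint is imposed for every $\pi\in\Phi$, with domain $I$, and every $a\in[N]^I$. Each polygon is described by its $qN$ edges.

For $u\in\mathbb R^d$ let $\chi(u)=(u,u_1^2,\dots,u_d^2)$. For $j\in[N]^d$ let $t_j=(t_{1j_1},\dots,t_{dj_d})$. The *cluster* $j$ consists of the points

$$x(j,z)=\chi(t_j+z),\qquad z\in\Sigma^d.$$

**Lemma 3** *Problem (3) is feasible and its optimal value is at least $1/2$. Every cluster point satisfies $\varphi=0$. If a constraint of (3) fails at $x(j,z)$ for all $z\supseteq\sigma$, then $\sigma$ extends a member of $\Phi$.*

*Proof* We use the identity

$$v_i-2\tau u_i+\tau^2=(v_i-u_i^2)+(u_i-\tau)^2.\tag{4}$$

At the midpoint of the upper edge of each polygon, $v_i-u_i^2\ge1$. These midpoints therefore give a feasible point.

Now take any feasible point, and let $\tau_i\in T_i$ be nearest to $u_i$. If $u_i$ lies between consecutive elements $\tau'<\tau''$ of $T_i$, then

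$$v_i-u_i^2\ge(u_i-\tau')(\tau''-u_i)\ge(u_i-\tau_i)^2.$$

Write $\tau_i=t_{ia_i}+z_i$. Since $z$ extends a member of $\Phi$, the corresponding constraint and (4) give $2\varphi\ge1$.

Cluster points satisfy $\varphi=0$, nonnegativity and the polygon constraints. By (2), (4) and integrality, the constraint for $(\pi,a)$ fails at $x(j,z)$ exactly when $j\supseteq a$ and $z\supseteq\pi$. Since $q\ge2$, the last claim follows. □

At each inner node of a branching tree, we call the child with fewer leaves below it *light*, breaking ties arbitrarily, and the other child *heavy*. The same names apply to the edges entering these children and to their conditions. In a tree with $S$ leaves, every path from the root has at most $\log S$ light edges.

### 3.1 Branching on semialgebraic regions

In this subsection $L\ge2d\ge6$ and $q=d-1$, and $\Phi$ consists of the assignments that give two coordinates the same value. All regions have complexity $L$, and the constants in $O(\cdot)$ are absolute.

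We need two known facts from real algebraic geometry.

- Consider a formula $\exists\xi\in\mathbb R^L\,(h=0)$ with $k$ free variables and $h$ of bounded degree. It is equivalent to a Boolean combination of sign conditions on $2^{O(Lk)}$ polynomials of degree $2^{O(L)}$ [19].
- The sign conditions on $l$ polynomials of degree at most $\Delta$ in $k$ variables have, in total, at most $(O(l\Delta))^k$ connected components [1, Chap. 7].

For $X\subseteq[s]$, let $W_X\subseteq\mathbb R^{sd}$ be the set of tuples $(u^1,\dots,u^s)$ for which some region contains $\chi(u^k)$ exactly when $k\in X$. The first part of the next lemma is the Vapnik–Chervonenkis bound of Goldberg and Jerrum [10].

**Lemma 4** *There is an $s\le L^{O(1)}$ such that no point belongs to all the sets $W_X$, and each $W_X$ meets each axis-parallel line in at most $2^{L^{O(1)}}$ intervals.*

*Proof* Let $\theta\in\mathbb R^p$, with $p\le(2L+1)^4$, be the coefficient vector of the quartic that defines a region. By the first fact, membership of $\chi(u)$ in the region is determined by the signs of at most $\Delta$ polynomials in $(\theta,u)$ of degree at most $\Delta$, where $\Delta=2^{L^{O(1)}}$.

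For fixed $u^1,\dots,u^s$, the second fact shows that at most $(O(s\Delta^2))^p$ sets $X$ occur. This is less than $2^s$ for a suitable $s\le L^{O(1)}$. If one coordinate of the tuple is allowed to vary, the polynomials have $p+1$ variables. The intersection of $W_X$ with that line is then the projection of at most $(O(s\Delta^2))^{p+1}$ connected sets. □

A region *splits* a cluster if it contains some but not all of its points. Two index vectors are *disjoint* if they differ in every coordinate.

**Lemma 5** *There are positive integers $t_{ia}$ of $L^{O(1)}\log N$ bits, satisfying (2), such that no region splits $s$ clusters with pairwise disjoint indices.*

*Proof* Choose the $t_{ia}$ independently and uniformly from $[B]$. For pairwise disjoint $j^1,\dots,j^s$, the vector $U=(t_{j^1},\dots,t_{j^s})$ is uniform on $[B]^{sd}$.

Fix $X\subseteq[s]$, an offset $\zeta\in\Sigma^{sd}$ and a coordinate vector $e$. Condition on all coordinates of $U$ except the one in direction $e$. By Lemma 4, the probability that exactly one of $U+\zeta$ and $U+\zeta+e$ lies in $W_X$ is at most $2^{L^{O(1)}}/B$.

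There are at most $N^{sd}2^sq^{sd}sd$ such events, and (2) fails with probability at most $2qdN^2/B$. For a suitable $B$ with $\log B\le L^{O(1)}\log N$, some choice of the $t_{ia}$ avoids all these events and satisfies (2). For this choice, $U+\zeta\in W_X$ always implies $U\in W_X$, as we see by reducing $\zeta$ one unit at a time.

Suppose that a region splits the clusters $j^1,\dots,j^s$. Given $X$, choose a point of cluster $j^k$ inside the region for $k\in X$, and one outside for $k\notin X$. This gives $U+\zeta\in W_X$ for some $\zeta$. Hence $U$ lies in every $W_X$, contrary to Lemma 4. □

Fix these integers. We now describe a procedure that decides whether $x(j,z)\in R$ by reading some coordinates of $z$.

Let $I\subsetneq[d]$ and $J=[d]\setminus I$, and suppose that $j_I$ and $z_I$ are given. Substituting the corresponding values of $(u_i,v_i)$, $i\in I$, into the definition of $R$ gives a region $R'$ that does not depend on these variables. Whether $R'$ splits a cluster depends only on the $J$-part of its index.

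Choose, once and for all, a maximal family of pairwise disjoint split indices in $[N]^J$. It has fewer than $s$ members. Otherwise $N\ge s$, and $s$ of its members could be extended to pairwise disjoint indices in $[N]^d$, contrary to Lemma 5. For $i\in J$, let $H_i(R,j_I,z_I)$ be the set of $i$-th coordinates of the members of this family. Then $|H_i|<s$. By maximality, $R'$ does not split cluster $j$ if $j_i\notin H_i$ for all $i\in J$.

The *run* of $R$ on $(j,z)$ starts with $I=\emptyset$. As long as some $i\notin I$ has $j_i\in H_i(R,j_I,z_I)$, it reads $z_i$ for the least such $i$ and adds $i$ to $I$. When the run stops, the values it has read determine whether $x(j,z)\in R$.

A list of regions *resolves* $j$ if, for some $z$, the runs of its members on $(j,z)$ together read all $d$ coordinates.

**Lemma 6** *A list of $K$ regions resolves at most $(qKds)^d$ indices $j$.*

*Proof* We encode a resolved index $j$. Record a witness $z$, and perform the $K$ runs in order. For each coordinate $i$, consider the first time it is read. Record the number of the run, the number of the step within that run, and the position of $j_i$ in the current set $H_i$. There are at most $q^d(Kds)^d$ records.

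To recover $j$, repeat the runs. At each step $j_I$ and $z_I$ are known, and hence so are the sets $H_i$. If the record says that a coordinate is first read at this step, it identifies both $i$ and $j_i$. Otherwise the run either reads a coordinate recovered earlier or stops. It therefore reads the least recovered $i\notin I$ with $j_i\in H_i$, and stops if there is none. Since every coordinate is eventually read, all of $j$ is recovered. □

**Theorem 2** *There is an absolute constant $C$ with the following property. For every even $n\ge6$, every $L\ge n$ and every $m\ge n^3$, there is a problem (QP) with a concave objective, $n$ variables, at most $m$ constraints, integer data of at most $L^C\log m$ bits and $V_{\rm QP}\ge1/2$, such that every $L$-certificate for any $\gamma>0$ has at least*

$$\left(\frac{m}{L^C\log^2m}\right)^{n/4}$$

*leaves. The same bound holds for the problem (QLCP) given by Lemma 2.*

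*Proof* Let $d=n/2$ and $N=\lfloor\sqrt{m/d^3}\rfloor\ge2$. Take problem (3) with the integers of Lemma 5. Its number of constraints is

$$2d+dqN+\binom d2qN^2\le d^3N^2\le m.$$

Consider an $L$-certificate with $S$ leaves. At each leaf fix a set $\Gamma$ of at most $L$ conditions without a common solution. The *list of the leaf* consists of the regions of these conditions and the regions of the light edges on its path. We claim that every $j\in[N]^d$ is resolved by the list of some leaf.

Suppose that $j$ is resolved by none. Say that a partial assignment $\rho$ *verifies* a condition if the run of its region, on $j$ and any $z\supseteq\rho$, reads only coordinates in the domain of $\rho$ and finds the condition true. Call a node *alive* if some injective $\rho$ verifies all light conditions on the path to that node.

The root is alive, and so is the heavy child of an alive node. Walk down from the root, taking the light child when it is alive and the heavy child otherwise. We reach an alive leaf. Let $\rho$ be a witness, restricted to the coordinates read by the runs of the light conditions.

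Now perform the runs for $\Gamma$. Whenever a run reads a new coordinate, assign to it a value not used before. The new coordinate cannot be the $d$-th one read, since then any completion would show that the list resolves $j$. As $|\Sigma|=d-1$, an unused value is always available. We obtain an injective $\sigma\supseteq\rho$ that verifies each condition of $\Gamma$ or its negation.

Since $\Gamma$ has no solution, $\sigma$ verifies the negation of one of its conditions. By Lemma 3 and injectivity, this condition is neither a constraint of (3) nor $\varphi<\gamma$. It is not a light condition, because $\sigma\supseteq\rho$. Hence it belongs to a heavy edge of the walk. But then $\sigma$ shows that the light child at that branching was alive, contrary to the rule of the walk. This proves the claim.

By Lemma 6,

$$S\,\big(d^2s(L+\log S)\big)^d\ge N^d.$$

If $S<N^d$, then $L+\log S\le2L\log m$. In either case $S\ge\big(N/(2d^2sL\log m)\big)^d$. The theorem follows from $N^2\ge m/(4d^3)$ and $s\le L^{O(1)}$. □

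*Remark 1* For fixed $n$ and $L=m^{o(1)}$, the bound is $m^{n/4-o(1)}$. If $L$ is any fixed polynomial in $n$, we may take $m$ to be a larger polynomial. This gives instances of polynomial encoding length that need $n^{\Omega(n)}$ leaves. Since every positive $\gamma$ is excluded, the bounds apply to any absolute gap below $1/2$ and to any finite ratio between upper and lower bounds. The data are large, however, so the gap is small relative to the coefficients.

### 3.2 Polynomial branching with relaxations of high order

Theorem 2 needs $m$ to be much larger than $n$. For polynomials of fixed degree $D\ge2$, we now prove a switching lemma that holds already for constant $N$. Here $q=2$, and $\Phi$ comes from the following known result on parity equations.

**Lemma 7** [11, 20] *There is a constant $0<\alpha\le1$ such that, for all large $d$, the following exist: a family $\Phi$ of $O(d)$ assignments to three coordinates such that every $z\in\{0,1\}^d$ extends one of them, and a linear functional $\tilde{\mathbb E}$ on the real functions on $\{0,1\}^d$ with*

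$$\tilde{\mathbb E}[1]=1,\qquad\tilde{\mathbb E}[\psi^2]\ge0\ \ (\deg\psi\le\alpha d),\qquad\tilde{\mathbb E}[1_\pi]=0\ \ (\pi\in\Phi).$$

Let $E=2D$, $\mu=\binom{d+E}{E}$ and $\kappa=2^{2E+4}$. For numbers $y_{ia}$, put $y_j=(y_{1j_1},\dots,y_{dj_d})$. Consider the $N^d\times\mu$ matrix that evaluates the monomials of degree at most $E$ at the points $y_j$. We call $y$ *generic* if every minor that is not identically zero, as a polynomial in the $y_{ia}$, is nonzero at $y$.

The product of these minors has degree less than $B=E\mu(2N^d+2)^\mu+1$. We may therefore fix a generic $y$ with entries in $[B]$. Genericity implies $y_{ia}\ne y_{ia'}$ for $a\neq a'$. Set

$$\theta=(\mu B^E)^{-\mu},\qquad M=2d\mu(2B)^E/\theta,\qquad t_{ia}=My_{ia}.\tag{5}$$

These integers satisfy (2).

A *flat* is a nonempty partial assignment $F$ with values in $[N]$. The next lemma covers the zeros of a polynomial on a generic grid by flats, with a constant independent of $d$ and $N$.

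**Lemma 8** *Let $p\ne0$ have degree $e\le E$. There are weights $\omega_p(F)\ge0$, supported on flats in the variables of $p$, such that*

$$\sum_{F\subseteq j}\omega_p(F)\ge1\ \text{ whenever }p(y_j)=0,\qquad\sum_F\omega_p(F)\kappa^{-|F|}\le(2^e-1)2^{-E}.$$

*Proof* We use induction on $e$. For $e=0$ take $\omega_p=0$. Otherwise let $J$ be the set of variables that occur in $p$, and let $Z=\{j\in[N]^J\mid p(y_j)=0\}$.

Take the submatrix with rows $Z$ and with the monomials in the variables $J$ as columns. By genericity it has constant rank near $y$, so its kernel varies smoothly. Replace a single number $y_{ia}$, with $i\in J$, by $y_{ia}+\delta$. There is then a smooth family $p_\delta$ of polynomials of degree at most $E$ in these variables, with $p_0=p$, that vanish at the perturbed points of $Z$. Differentiating at $\delta=0$ gives a polynomial $g_{ia}$ of degree at most $E$ such that, for all $j\in Z$,

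$$g_{ia}(y_j)=\begin{cases}\partial_ip(y_j),&j_i=a,\\0,&j_i\ne a.\end{cases}\tag{6}$$

Let $k=\lceil|J|/2\rceil$. Let $\mathcal F$ consist of the flats $j_I$ with $j\in Z$, $I\subseteq J$, $|I|=k$ and $\partial_ip(y_j)\ne0$ for all $i\in I$.

Fix $I$, and choose one representative $j$ for each such flat. By (6), the polynomial $\prod_{i\in I}g_{ij_i}$ is nonzero at its own representative and zero at all the others. These polynomials are thus linearly independent, and there are at most $\binom{Ek+|J|}{|J|}\le2^{(E+2)k}$ of them. Summing over $I$ gives $|\mathcal F|\le2^{(E+4)k}$, so $|\mathcal F|\kappa^{-k}\le2^{-E}$.

Each $\partial_ip$ with $i\in J$ is nonzero and has smaller degree. Define

$$\omega_p=1_{\mathcal F}+\frac2{|J|}\sum_{i\in J}\omega_{\partial_ip}.$$

A zero at which at least $k$ partial derivatives are nonzero is covered by the first term. At any other zero more than half of them vanish, and the second term covers it. The weighted sum is at most $2^{-E}+2(2^{e-1}-1)2^{-E}=(2^e-1)2^{-E}$. □

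For a function on a subcube, let $\|\cdot\|$ be the sum of the absolute values of its multilinear coefficients. This norm is submultiplicative, bounds the values of the function, and does not increase under restriction.

Given $j$, a partial assignment *freezes* a polynomial $p$ if, on its subcube,

$$\|p(y_j+z/M)-\eta\|\le\frac{|\eta|}{2d}\qquad\text{for some }\eta\in\mathbb R.$$

The function then has the sign of $\eta$ on the whole subcube. For a list $\Lambda$ of polynomials, let $\operatorname{dep}(\Lambda,j)$ be the least depth of a decision tree on $z$ in which every leaf freezes every member of $\Lambda$.

**Lemma 9** *Let $\sqrt N\ge2\kappa$, and let $\Lambda$ contain at most $d\sqrt N$ polynomials of degree at most $E$. For uniformly random $j$,*

$$\Pr[\operatorname{dep}(\Lambda,j)\ge w]\le4^d\big(2\kappa/\sqrt N\big)^w.$$

*Proof* Put $\beta=N^{-1/2}$ and $\lambda=\sqrt N/(2\kappa)\ge1$. For lists of $K$ polynomials in a set $J$ of variables, we prove

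$$\mathbb E\,\lambda^{\operatorname{dep}(\Lambda,j)}\le(1-\beta)^{-K}\tag{7}$$

by induction on $K+|J|$. The depth is zero if $K=0$ or $J=\emptyset$. Let $p$ be the first member of the list. If it is zero, delete it. Otherwise scale it so that its largest coefficient has absolute value one, and let $Z=\{j\in[N]^J\mid|p(y_j)|<\theta\}$.

The evaluation matrix on $Z$ does not have full column rank. Otherwise it would contain a nonsingular square integer submatrix with all the columns and with entries at most $B^E$. Cramer's rule would then make every coefficient of $p$ smaller than $(\mu B^E)^\mu\theta=1$. Hence some nonzero polynomial of degree at most $E$ in the variables $J$ vanishes on $Z$. Let $\omega$ be its weights from Lemma 8.

For $j\notin Z$, the empty assignment freezes $p$, because (5) gives

$$\|p(y_j+z/M)-p(y_j)\|\le\mu(2B)^E/M=\theta/(2d).$$

For $j\in Z$, we may take any flat $F\subseteq j$ and first read $z$ on its domain. If the answer is $\zeta$, substitution gives a list $\Lambda_{F,\zeta}$ in the remaining variables. Consequently, for every $j$,

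$$\lambda^{\operatorname{dep}(\Lambda,j)}\le\lambda^{\operatorname{dep}(\Lambda\setminus p,j)}+\sum_{F\subseteq j}\omega(F)\lambda^{|F|}\sum_\zeta\lambda^{\operatorname{dep}(\Lambda_{F,\zeta},j)}.$$

The event $F\subseteq j$ has probability $N^{-|F|}$ and is independent of the remaining coordinates. Since $2\lambda/N=\beta/\kappa$ and $|F|\ge1$, the expectation is at most

$$(1-\beta)^{-K}\Big(1-\beta+\sum_F\omega(F)(\beta/\kappa)^{|F|}\Big)\le(1-\beta)^{-K}.$$

This proves (7). The lemma follows from Markov's inequality and $(1-\beta)^{-1/\beta}\le4$. □

**Theorem 3** *There are absolute constants $c,C>0$ and, for each $D\ge2$, an integer $N_0$ with the following property. For $d\ge C$ and $N\ge N_0$ there is a problem (QP) with a concave objective, $2d$ variables, at most $CdN^3$ constraints, integer data of $O_D(d^{4D+1}\log N)$ bits and $V_{\rm QP}\ge1/2$, such that every $(D,K,r)$-certificate for any $\gamma>0$, with $K\le d\sqrt N$ and $r\le cd$, has at least $N^{cd}$ leaves.*

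*Proof* Take problem (3) with the family of Lemma 7 and the integers (5). Its size is as stated. We apply Lemma 9 to a polynomial $p(x)$ of degree at most $D$ through the polynomial $y\mapsto p(\chi(My))$. This has degree at most $E$, and its value at $y_j+z/M$ is $p(x(j,z))$.

Let $c=\alpha/20$ and $w=\alpha d/5$, and suppose that a certificate has $S<N^{cd}$ leaves. We form the following lists.

- For each node, take the polynomials of the light conditions on its path.
- For a leaf closed by at most $K$ conditions, take their polynomials.
- For a leaf closed by the moment system, Helly's theorem selects at most $\binom{2d+r}{r}+1\le8^d$ products for which (1) is already infeasible. Take the factors of each selected product as one list.

There are at most $2S8^d$ lists, each of length at most $d\sqrt N$. By Lemma 9, the probability that one of them has depth at least $w$ is at most

$$\Big(64\,N^{\alpha/20}\big(2\kappa/\sqrt N\big)^{\alpha/5}\Big)^d.$$

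This is less than one for $N\ge N_0$. Fix $j$ for which every list has a freezing tree of depth less than $w$. We regard all polynomials as functions of $z$. Degrees do not increase, since $x(j,z)$ is affine in $z\in\{0,1\}^d$.

Call a partial assignment $\sigma$ *positive* if $\tilde{\mathbb E}[1_\sigma]>0$. Indicator functions equal their own squares. So for $|\sigma|\le\alpha d$ we have $\tilde{\mathbb E}[1_\sigma]\ge0$, and every restriction of such a positive $\sigma$ is positive. The indicators of the leaves of a decision tree sum to one. Hence, for positive $\sigma$, every decision tree has a compatible leaf $\pi$ with $\sigma\cup\pi$ positive.

Now call a node *alive* if all light conditions on its path hold on the subcube of some positive $\rho$ with $|\rho|\le w$. Walk down as in the proof of Theorem 2, to a leaf with witness $\rho$.

*Claim.* If $\sigma\supseteq\rho$ is positive and $|\sigma|\le2w$, then no condition of this leaf fails on the whole subcube of $\sigma$.

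For the constraints and the objective condition, this follows from Lemmas 3 and 7. For light conditions it follows from $\sigma\supseteq\rho$. Suppose that a heavy condition fails, and consider the freezing tree of the light child at that branching. It has a leaf $\pi$ with $\sigma\cup\pi$ positive, and $|\sigma\cup\pi|\le3w$, so $\pi$ is positive. The light conditions of that child hold on the subcube of $\sigma\cup\pi$. They are frozen by $\pi$, so they hold on the subcube of $\pi$. The child was therefore alive, a contradiction. This proves the claim.

Suppose first that the leaf is closed by at most $K$ conditions. Extend $\rho$ to a positive assignment by a leaf of their freezing tree. By the claim, all these conditions hold on its subcube. Thus they have a common solution, a contradiction.

Otherwise define $\mathcal L(p)=\tilde{\mathbb E}[1_\rho\,p]$. We show that it satisfies (1) for every selected product $p$. We have

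$$\mathcal L(p\psi^2)=\sum_\sigma\tilde{\mathbb E}[1_\sigma\,p\psi^2],$$

where $\sigma=\rho\cup\pi$ and $\pi$ runs over the compatible leaves of the freezing tree of the factors. If $\sigma$ is not positive, its term vanishes by the Cauchy–Schwarz inequality.

If $\sigma$ is positive, the claim shows that on its subcube $p=\eta(1+\phi)$, where

$$\eta\ge0,\qquad\deg\phi\le r,\qquad\|\phi\|\le(1+1/(2d))^r-1<1.$$

Moreover, $\eta>0$ if all factors are strict. For each monomial $z^T$ of $\phi$, both $1_\sigma z^T\psi^2$ and $1_\sigma(1-z^T)\psi^2$ are squares of functions of degree at most $2w+3r/2\le\alpha d$. Hence $0\le\tilde{\mathbb E}[1_\sigma z^T\psi^2]\le\tilde{\mathbb E}[1_\sigma\psi^2]$, and

$$\tilde{\mathbb E}[1_\sigma\,p\psi^2]\ge\eta(1-\|\phi\|)\,\tilde{\mathbb E}[1_\sigma\psi^2]\ge0.$$

At least one $\sigma$ is positive, so taking $\psi=1$ gives $\mathcal L(p)>0$ when all factors are strict. This contradicts the choice of the products. □

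Taking $N=N_0$ and applying Lemma 2 gives the result for complementarity problems.

**Corollary 1** *For every $D\ge2$ there is a $c_D>0$ such that, for infinitely many $\nu$, some problem (QLCP) with $\nu$ variables has the following properties. Its feasible domain is a nonempty polytope, its encoding length is polynomial in $\nu$, and its optimal value is at least $1/2$. Every $(D,K,r)$-certificate for a positive bound, with $K,r\le c_D\nu$, has at least $2^{c_D\nu}$ leaves.*

## 4 Examples

We illustrate the scope of Definition 1. As in [22], variables fixed by the linear constraints are removed first, so $n$ variables remain.

*Example 1* The algorithm of [22] starts from a bounding box and bisects boxes. On each box $T$ it solves a conic relaxation in a symmetric matrix $Y$ of order $n+1$, built from an ellipsoid $H_T\supseteq T$. Suppose that it reaches the lower bound $\gamma$ after $k$ bisections. The facets of the initial box and the bisections form a branching tree with $k+2n+1$ leaves.

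Each convex constraint on $Y$ follows from at most $2n+2$ conditions. By Lemma 1, the tree is an $L$-certificate with $L=O(n^3)$. This remains true if we add all linear constraints, all their pairwise products, and the exact cone $D_T^*$. Theorem 2 therefore applies to each of these variants, whatever rule selects the box and the cutting position.

*Example 2* A cut $x\in R$ that follows from at most $L-1$ available conditions costs one extra leaf. We branch on $R$ and close the side $x\notin R$. The cut is then available at all later nodes, including for deriving further cuts. Thus any derivation with reuse becomes a certificate of essentially the same size.

Likewise, suppose that a region is covered by at most $L-1$ possibly overlapping ellipsoids, simplices or cones of complexity $L$. We branch on them in turn and close the remaining branch.

*Example 3* A matrix inequality $Z(x,\xi)\succeq0$ with $Z$ affine is equivalent to the quadratic equations $Z=UU^T$. A binary variable is described by $\xi^2=\xi$. An arithmetic operation, a square root or a sign test needs only a bounded number of auxiliary variables.

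Hence regions include projections of mixed-binary semidefinite sets, and sets recognized by straight-line programs with arbitrary real constants, whenever the description needs at most $L$ auxiliary variables. Their algebraic degree may be exponential in $L$, and each region may use its own auxiliary variables.

*Remark 2* Reformulations that introduce a new variable for each of the $m$ constraints, such as the full Karush–Kuhn–Tucker system, are not covered. Neither is integer rounding at unit cost. In our instances the nonconvexity lies in the objective, and the complementarity system only describes a polytope.

## 5 Conclusion

We have shown that adaptive partitioning and cutting cannot remove the enumerative character of nonconvex quadratic optimization, as long as each region and each subproblem is small compared with the input. For fixed even $n\ge6$ and sufficiently large fixed $L$, the worst-case size of an $L$-certificate lies between $m^{n/4-o(1)}$ and $O(m^{n/2+\epsilon})$. For polynomial branching of fixed degree, problem (QLCP) requires $2^{\Omega(\nu)}$ subproblems even with moment relaxations of small linear order. We have not closed the gap between the exponents $n/4$ and $n/2$. The corresponding question for purely binary quadratic programs is not settled here either, because their feasible points do not form the small clusters on which our proofs depend.
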